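\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.4cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newtheorem{alemma}{Lemma}
\renewcommand{\thealemma}{A.\arabic{alemma}}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\TV}{\mathrm{TV}}
\DeclareMathOperator{\osc}{osc}

\begin{document}

\begin{center}
{\Large\bf On the Total Variation Convergence of the Reflection Term\\[3pt]
in Controlled Reflected McKean--Vlasov Equations}
\end{center}
\begin{center}
Claude\\
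Autonomous unpublished manuscript
\end{center}

\begin{abstract}
When strict controls approximate a relaxed control of a one-dimensional reflected McKean--Vlasov equation with Lipschitz coefficients, the reflection terms converge uniformly. We ask whether they converge in total variation. Suppose first that the law acts on the possibly degenerate boundary noise only through a uniformly positive factor, Lipschitz in the law and Dini continuous in time. Then the singular parts always converge, and we give a necessary and sufficient condition for convergence of the whole reflection term. If the boundary noise is also nondegenerate and the factor is H\"older in time, the expected total variation distance is at most a constant times the square root of the uniform distance. This exponent is optimal. For general nondegenerate boundary noise, we characterize mutual singularity of two reflection terms by a Wiener-type integral test, applied at the times when both states can approach the boundary. Examples show that convergence can fail if the law rotates the noise or if the Dini condition is dropped.
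\end{abstract}

\noindent\textbf{AMS Subject Classification:} 93E20, 60H10, 60J55.

\section{Introduction}

This paper concerns the reflection term $K$ of the controlled McKean--Vlasov equation
\begin{equation}\label{sde}
\begin{cases}
X_t=x+\displaystyle\int_0^t b(s,X_s,\mathcal L_{X_s},u_s)\dd s+\int_0^t\sigma(s,X_s,\mathcal L_{X_s})\dd B_s+K_t, & t\in[0,T],\\[6pt]
X_t\ge0,\qquad \displaystyle\int_0^T X_t\dd K_t=0.
\end{cases}
\end{equation}
Here $x\ge0$, $B$ is an $m$-dimensional Brownian motion, and $K$ is continuous and nondecreasing with $K_0=0$. We identify $K$ with the random measure $\mathrm dK_t$, which records when and how strongly the barrier acts. It enters the cost through a price $c$:
\begin{equation}\label{cost}
J_c(u)=\E\Big[\int_0^T f(t,X_t,\mathcal L_{X_t},u_t)\dd t+\int_0^T c_t\dd K_t+g(X_T,\mathcal L_{X_T})\Big].
\end{equation}

Without convexity, optimal controls are sought among \emph{relaxed} controls, and the \emph{chattering lemma} approximates these by rapidly switching strict controls $u^n$ \cite{EKNJ,Mel}. Laayoun and Missaoui \cite{LM} treat \eqref{sde} in this way, for continuous prices $c_t=c(t,X_t,\mathcal L_{X_t})$. Their approximation theorem rests on the convergence $\E\sup_t|K^n_t-K_t|^2\to0$. The method has since been applied to mean reflection \cite{JLM} and to equations with jumps \cite{LW}. In \cite{LW}, continuity of the reflection cost under uniform convergence is an assumption.

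Uniform convergence does not say whether the two barriers act \emph{at the same times}. This is measured by the total variation norm, for which
\begin{equation}\label{dual}
\E\|K^n-K\|_{\TV}=\sup_{|c|\le1}\Big|\E\int_0^Tc_t\dd K^n_t-\E\int_0^Tc_t\dd K_t\Big|,
\end{equation}
the supremum being over measurable processes. We ask whether \eqref{dual} tends to zero. One might expect that it does not. The integrated drifts generally do not converge in variation, and for nondegenerate noise each $K^n$ is carried by a null set that depends on $n$.

The closest results we know are of two kinds. The Skorokhod map is Lipschitz in $W^{1,1}$ (see Krej\v c\'\i\ and Vladimirov \cite{KV}), but to use this one needs strong convergence of the drifts. In the direction of singularity, Reiman and Williams \cite{RW} proved that the pushing processes of a nondegenerate semimartingale reflecting Brownian motion do not charge the corners of the orthant. Cator \cite{Cat} showed that imperfectly correlated Brownian motions have no common local maximum. Burdzy \cite{Bur} showed that the local times of synchronously coupled reflected Brownian motions are mutually singular until the normals at the reflection points coincide. These results involve a nonzero angle between two noises. They do not cover scalar noise whose intensity depends on the law, where the angle is zero at every time.

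Our answer depends on the \emph{boundary noise} $\sigma(t,0,\mu)$. If the law changes only its intensity, through a uniformly positive factor that is Lipschitz in $\mu$ and Dini in $t$, then the singular part of $K^n$ converges in total variation. The whole of $K^n$ converges exactly when the relaxed control does not mix different drifts while $K$ grows at a positive absolutely continuous rate. If the boundary noise is also nondegenerate and the factor is H\"older in time, we obtain the optimal rate. For arbitrary nondegenerate boundary noise, we determine when the reflection terms of two controls are mutually singular. The test integrates, over all scales, the angle between the two boundary noises \emph{as functions of time}. To our knowledge, both the convergence results and the test are new. The proofs estimate how much one barrier pushes during an excursion of the other process.

Section~\ref{s2} gives the setting and assumptions. The results are stated in Section~\ref{s3} and proved in Section~\ref{s4}. The Appendix collects three standard facts.

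\section{Setting of the problem, notation and assumptions}\label{s2}

We fix a filtered probability space satisfying the usual conditions and carrying the Brownian motion $B$. The action space $A$ is compact metric, and $\mathcal P_2(\R^+)$ carries the Wasserstein distance $W_2$. We write $|S|$ for Lebesgue measure, $\|\cdot\|_I$ for the norm of $L^2(I;\R^m)$, and $\osc_I$ for oscillation on an interval $I$. For measures on $[0,T]$, $\|\nu\|_{\TV}$ is the total variation, $\nu^+$ is the positive part, and $\nu\wedge\nu'$ is the largest measure below both $\nu$ and $\nu'$.

\subsection{Strict and relaxed controls}

The following two conditions are always in force.
\begin{description}
\item[(A.1)] The maps $b:[0,T]\times\R^+\times\mathcal P_2(\R^+)\times A\to\R$ and $\sigma:[0,T]\times\R^+\times\mathcal P_2(\R^+)\to\R^m$ are continuous.
\item[(A.2)] They are Lipschitz in $(x,\mu)$, uniformly in the other variables.
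\end{description}

\begin{definition}
A relaxed control is a progressively measurable process $q$ with values in the probability measures on $A$. Its state $(X,K)$ solves \eqref{sde} with drift
\[
\beta_t=\int_Ab(t,X_t,\mu_t,a)\,q_t(\mathrm da),\qquad \mu_t=\mathcal L_{X_t}.
\]
Its cost is \eqref{cost} with $f$ averaged in the same way. A strict control $u$ is identified with $\delta_{u_t}$. A chattering sequence for $q$ is a sequence of strict controls such that $\delta_{u^n_t}(\mathrm da)\dd t\to q_t(\mathrm da)\dd t$ weakly, almost surely.
\end{definition}

Picard iteration with the Skorokhod map gives a unique state, and
\begin{equation}\label{mom}
\E\big[\sup\nolimits_tX_t^4+K_T^4\big]\le C,\qquad W_2(\mu_t,\mu_s)\le C|t-s|^{1/2}.
\end{equation}
The positive constants $C$ and $\kappa$ may change from line to line, but never depend on the controls. Objects attached to another control $q'$, or to $u^n$, carry a prime, or the index $n$. The \emph{uniform distance} between two controls is
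\[
\eps(q,q')=\Big(\E\sup_{t\le T}|X_t-X'_t|^2+\E\sup_{t\le T}|K_t-K'_t|^2\Big)^{1/2}.
\]
Chattering sequences exist and satisfy $\eps(u^n,q)\to0$ (Lemmas~\ref{Achat} and~\ref{Aunif}).

\subsection{The noise at the boundary}

The boundary noise of a control is the deterministic continuous function
\[
\gamma(t)=\sigma(t,0,\mu_t).
\]
The next two conditions are assumed only where stated.
\begin{description}
\item[(A.3)] $\sigma(t,0,\mu)=\rho(t,\mu)\,\mathbf e(t)$, where $\mathbf e:[0,T]\to\R^m$ is continuous and may vanish, $\inf\rho>0$, and
\[
|\rho(t,\mu)-\rho(s,\nu)|\le C\big(\omega(|t-s|)+W_2(\mu,\nu)\big)
\]
for a nondecreasing function $\omega\ge0$ with $\int_0^1\omega(r)\dd r/r<\infty$.
\item[(A.4)] $|\sigma(t,0,\mu)|\ge\sigma_0>0$ for all $(t,\mu)$.
\end{description}

\begin{remark}
Condition (A.3) is automatic if $\sigma(t,0,\mu)$ does not depend on $\mu$. If $m=1$ and (A.4) holds, it is enough that $\sigma(\cdot,0,\mu)$ be Dini continuous, uniformly in $\mu$.
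\end{remark}

Under (A.4), we attach to two controls and an interval $I$ the number
\[
\theta(I)=\min_{\ell\ge0}\frac{\|\gamma'-\ell\gamma\|_I}{\|\gamma'\|_I},\qquad\text{and we write }\theta(t,r)=\theta([t-r,t+r]).
\]
This is the sine of the angle between $\gamma$ and $\gamma'$ in $L^2(I;\R^m)$ if that angle is acute, and $1$ otherwise. In particular it is symmetric in the two controls. We define the deterministic sets
\begin{align*}
\mathcal W&=\Big\{t\in(0,T):\int_{0+}\theta(t,r)\frac{\mathrm dr}r<\infty\Big\},\\
\mathcal O&=\big\{t\in[0,T]:\PP(X_t+X'_t<\delta)>0\text{ for all }\delta>0\big\}.
\end{align*}

\section{The main results}\label{s3}

Write the pathwise Lebesgue decomposition as $\mathrm dK_t=\dot K_t\dd t+\mathrm dK^{\rm s}_t$, and set
\[
\Delta_t(a)=b(t,X_t,\mu_t,a)-\beta_t,\qquad w_t=\int_A\Delta_t(a)^+q_t(\mathrm da).
\]

\begin{theorem}\label{T1}
Assume (A.1)--(A.3), and let $(u^n)$ be any chattering sequence for a relaxed control $q$. Then $\E\|K^{n,\rm s}-K^{\rm s}\|_{\TV}\to0$, and
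\begin{align}
\liminf_n\E\|K^n-K\|_{\TV}&\ge2\,\E\int_0^T\!\!\int_A\dot K_t\wedge\Delta_t(a)^+\,q_t(\mathrm da)\dd t,\label{low}\\
\limsup_n\E\|K^n-K\|_{\TV}&\le2\,\E\int_0^T\dot K_t\wedge w_t\dd t.\label{up}
\end{align}
Consequently $\E\|K^n-K\|_{\TV}\to0$ if and only if, $\mathrm dt\otimes\PP$-a.e.\ on $\{\dot K_t>0\}$, the function $b(t,0,\mu_t,\cdot)$ is $q_t$-a.e.\ constant.
\end{theorem}

\begin{example}
Let $T=1$, $x=0$, $\sigma=0$, $b=a$, $A=\{-3,1\}$, and let $q_t$ be uniform on $A$. Then $K_t=t$, and the two bounds are $1$ and $2$. If $u^n$ alternates between the two actions with step $1/n$, the limit is $4/3$.
\end{example}

Nondegenerate boundary noise removes this obstruction and gives a quantitative bound.

\begin{theorem}\label{T2}
Assume (A.1)--(A.4). For any two relaxed controls, with $\eps=\eps(q,q')$,
\[
\E\|K-K'\|_{\TV}\le C\Big(\sqrt\eps+\int_0^1\big(\omega(r)\wedge\eps\big)\frac{\mathrm dr}r\Big).
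\]
In particular, $\E\|K-K'\|_{\TV}\le C\sqrt\eps$ if $\omega(r)=r^\alpha$ for some $\alpha>0$.
\end{theorem}

\begin{corollary}\label{Cor}
Assume (A.1)--(A.4). Let $f$ and $g$ be continuous and uniformly Lipschitz in $(x,\mu)$. For every chattering sequence, $J_c(u^n)\to J_c(q)$ uniformly over all measurable processes $c$ with $|c|\le1$. For each such price, the strict and relaxed problems have the same value.
\end{corollary}

The next theorem does not use (A.3).

\begin{theorem}\label{T3}
Assume (A.1), (A.2) and (A.4). For any two relaxed controls, the measure $S\mapsto\E(K\wedge K')(S)$ is equivalent to Lebesgue measure restricted to $\mathcal W\cap\mathcal O$. In particular, $K$ and $K'$ are almost surely mutually singular if and only if
\[
\int_{0+}\theta(t,r)\frac{\mathrm dr}r=\infty\qquad\text{for almost every }t\in\mathcal O.
\]
\end{theorem}

\begin{remark}
The set $\mathcal O$ is needed because $\sigma$ may vanish away from the boundary, so that the states may never reach it. The form of the test is suggested by the Dvoretzky--Erd\H os test \cite{DE}: seen backwards from a typical point of its local time, reflected Brownian motion looks like a three-dimensional Bessel process. The proof does not use this analogy.
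\end{remark}

Finally, the exponent $1/2$ is optimal, and neither the fixed direction nor the Dini condition can be removed from (A.3).

\begin{theorem}\label{T4}
Let $T=1$, $x=0$, $A=\{-1,1\}$, $b=a$ and $q_t=\frac12(\delta_{-1}+\delta_1)$. Consider the chattering sequence $u^n_t=(-1)^{\lfloor nt\rfloor}$, and set $\psi(t,\mu)=1\wedge|\int y^2\mu(\mathrm dy)-t|$.
\begin{itemize}
\item[i)] If $m=1$ and $\sigma=1$, then $\eps(u^n,q)\le C/n$. However, every strict control $u$ that is constant in time on each $[j/n,(j+1)/n)$ satisfies $\E\|K^u-K\|_{\TV}\ge\kappa n^{-1/2}$.
\item[ii)] If $m=2$ and $\sigma=(1,\psi)$, which is Lipschitz in $(t,\mu)$, then $K^n\perp K$ almost surely for every $n$.
\item[iii)] Let $\omega:[0,1]\to[0,1]$ be continuous, concave and nondecreasing, with $\omega(0)=0$, $\omega(1)=1$ and $\int_0^1\omega(r)\dd r/r=\infty$. There is a bounded scalar $\sigma(t,\mu)\ge1$, Lipschitz in $\mu$ and with modulus $C\omega$ in $t$, for which $K^n\perp K$ almost surely for every $n$.
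\end{itemize}
\end{theorem}

\section{Proofs of the main results}\label{s4}

We begin with estimates that use only (A.1) and (A.2). To avoid end effects, extend the equations to $[0,20T]$, freezing the time variable of the coefficients at $T$ and using one fixed action after $T$. Then \eqref{mom} holds on the larger interval, and $W_2(\mu_t,\mu'_t)\le C\eps(q,q')$ there. Write
\[
Y=X-K=x+\int_0^\cdot\beta_t\dd t+G+N,\qquad G=\int_0^\cdot\gamma(t)\dd B_t .
\]
Then $N$ is a martingale, $\mathrm d\langle N\rangle_t\le CX_t^2\dd t$, $|\beta_t|\le C(1+X_t)$ and $|\gamma|\le C$. Skorokhod's formula gives
\begin{equation}\label{sko}
K([s,t])=\max_{s\le v\le t}(Y_s-Y_v-X_s)^+\le\osc_{[s,t]}Y,\qquad X_t\le X_s+\osc_{[s,t]}Y.
\end{equation}
The stopping times $\tau$, $\tau_j$ below take values in $[0,T]\cup\{\infty\}$, and statements about them are made where they are finite. We write $\E_\tau$, $\PP_\tau$ and $\|\cdot\|_{4,\tau}$ for expectation, probability and $L^4$ norm given $\mathcal F_\tau$. For two controls, put
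\[
F=\{t\in[0,T]:X_t=X'_t=0\}.
\]

\begin{lemma}\label{L1}
Let $I=[\tau,\tau+r]$ with $r\le16T$. Then
\begin{gather*}
\|\sup\nolimits_IX\|_{4,\tau}+r^{-1/2}\|\osc_IN\|_{4,\tau}\le C(X_\tau+\|\gamma\|_I+r),\\
\|\osc_I(Y-G)\|_{4,\tau}\le C(r+\sqrt r\,X_\tau),\qquad
\|\osc_IY\|_{4,\tau}\le C(\|\gamma\|_I+r+\sqrt r\,X_\tau),\\
\E_\tau K(I)\ge\sqrt{2/\pi}\,\|\gamma\|_I-C(r+X_\tau).
\end{gather*}
\end{lemma}

\begin{proof}
Let $\phi(t)=\|\sup_{[\tau,\tau+t]}X\|_{4,\tau}^2$. By \eqref{sko} and the Burkholder--Davis--Gundy inequality,
\[
\phi(t)\le C(X_\tau+\|\gamma\|_I+r)^2+C\int_0^t\phi(s)\dd s,\qquad t\le r.
\]
Gronwall's lemma bounds $\sup_IX$. The bounds on $N$, $Y-G$ and $Y$ follow, since $\|\gamma\|_I\le C\sqrt r$. Finally,
\[
K(I)\ge\max_{t\in I}(G_\tau-G_t)-X_\tau-\osc_I(Y-G),
\]
and the maximum has conditional mean $\sqrt{2/\pi}\,\|\gamma\|_I$.
\end{proof}

For $0<r\le T$, let $I_j=[jr,(j+1)r]\cap[0,T]$, and let $M_r$ be the number of these intervals that contain a zero of $X$.

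\begin{lemma}\label{L2}
Let $\tau_j\in I_j\cup\{\infty\}$ be stopping times with $X_{\tau_j}=0$. Then
\[
\E\sum_j\one_{\{\tau_j<\infty\}}\big(\|\gamma\|_{[\tau_j,\tau_j+3r]}+r\big)\le C.
\]
Under (A.4), we also have $\E M_r^2\le C/r$.
\end{lemma}

\begin{proof}
Sum the last inequality of Lemma~\ref{L1} over the intervals $[\tau_j,\tau_j+3r]$. They have bounded overlap and there are at most $2T/r$ of them, so the first claim follows from $\E K_{4T}\le C$.

Now assume (A.4), and let $\tau_j$ be the first zero in $I_j$. The first claim gives $\E M_r\le Cr^{-1/2}$. Since $\E_{\tau_i}K([\tau_i,4T])\le C$, the same summation gives $\E_{\tau_i}\sum_{j\ge i}\one_{\{\tau_j<\infty\}}\le Cr^{-1/2}$. It remains to use $M_r^2\le2\sum_i\one_{\{\tau_i<\infty\}}\sum_{j\ge i}\one_{\{\tau_j<\infty\}}$.
\end{proof}

The next lemma bounds the push received by $X'$ during an excursion of $X$.

\begin{lemma}\label{L3}
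Let $I=[\tau,\tau+r]$ with $r\le16T$, and let $\ell\in[0,C]$ be $\mathcal F_\tau$-measurable. There is a random variable $\xi\ge0$ with
\begin{equation}\label{xi}
\E_\tau\xi\le C\|\gamma'-\ell\gamma\|_I+C\sqrt r\,\big(X_\tau+\|\gamma\|_I+\|\gamma'\|_I+r+rX'_\tau\big)
\end{equation}
and with the following properties.
\begin{itemize}
\item[i)] If $X'$ has a zero in $I$, then $\osc_I\big(\ell Y-Y'-\int_0^\cdot(\ell\beta-\beta')\dd t\big)\le\xi$.
\item[ii)] If $X>0$ on $V=(t_0,t_1)\subset I$, then $K'(V)\le\ell X_{t_0}+\int_V(\ell\beta-\beta')^+\dd t+\xi$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $H$ be the event that $X'$ has a zero in $I$, and set
\[
\xi=\osc_I(\ell G-G')+\ell\osc_IN+\one_H\osc_IN'.
\]
Then i) holds. Doob's inequality and Lemma~\ref{L1} bound the first two terms. For the third, put $y=X'_\tau$ and $z=\|\gamma'\|_I+r$. On $H$ we have $\osc_IY'\ge y$. When $y>z$, the fourth moment bound therefore gives $\PP_\tau(H)^{1/2}\le C(z^2/y^2+r)$. Thus $y\PP_\tau(H)^{1/2}\le C(z+ry)$ in all cases. By Cauchy--Schwarz,
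\[
\E_\tau[\one_H\osc_IN']\le C\sqrt r\,(y+z)\PP_\tau(H)^{1/2}\le C\sqrt r\,(z+ry),
\]
which proves \eqref{xi}.

For ii), suppose $K'(V)>0$ and let $t$ be the last zero of $X'$ in $[t_0,t_1]$. Then
\[
K'(V)=-X'_{t_0}-(Y'_t-Y'_{t_0}),\qquad 0\le\ell X_t=\ell X_{t_0}+\ell(Y_t-Y_{t_0}).
\]
Add these relations and apply i).
\end{proof}

On common zeros there is an exact relation. We write $\omega_\lambda$ for the modulus of continuity of a function $\lambda$.

\begin{lemma}\label{L4}
Let $S\subset[0,T]$ be compact and let $\lambda\in[0,C]$ be a continuous function, both deterministic. Suppose that
\[
\|\gamma'-\lambda(t)\gamma\|_{[t,t+r]}\le\eta(r)\|\gamma\|_{[t,t+r]}\quad\text{for }t\in S,\qquad\text{where }\eta(0+)=0.
\]
Then, almost surely, $\mathrm dK'+\beta'\dd t=\lambda(\mathrm dK+\beta\dd t)$ as measures on $F\cap S$.
\end{lemma}

\begin{proof}
Let $\nu$ be the difference of the two sides, an atomless signed measure on $[0,T]$. Let $\widehat I_j$ be the convex hull of $F\cap S\cap I_j$ and let $\tau_j$ be its left endpoint, with $\tau_j=\infty$ if it is empty. Both states vanish at the endpoints of $\widehat I_j$, so the increments of $K$ and $K'$ over it are those of $-Y$ and $-Y'$. Lemma~\ref{L3}~i), with $\ell=\lambda(\tau_j)$, gives
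\[
|\nu(\widehat I_j)|\le\xi_j+\omega_\lambda(r)\Big(K(I_j)+\int_{I_j}|\beta|\dd t\Big).
\]
For small $r$ we have $\|\gamma'\|\le C\|\gamma\|$ on $[\tau_j,\tau_j+r]$. Hence \eqref{xi} and Lemma~\ref{L2} give
\[
\E\sum_j|\nu(\widehat I_j)|\le C\big(\eta(r)+\sqrt r+\omega_\lambda(r)\big)\longrightarrow0 .
\]
The set $F_r=\bigcup_j\widehat I_j$ contains the compact set $F\cap S$ and lies within distance $r$ of it. So $|\nu|(F_r\setminus(F\cap S))\to0$. For continuous $\phi$,
\[
\Big|\int_{F_r}\phi\dd\nu\Big|\le\|\phi\|_\infty\sum_j|\nu(\widehat I_j)|+\omega_\phi(r)\|\nu\|_{\TV}.
\]
Letting $r\to0$ along a subsequence shows that, almost surely, $\int_{F\cap S}\phi\dd\nu=0$ for all such $\phi$.
\end{proof}

\subsection{Proof of Theorem \ref{T1}}

Assume (A.3), take two controls, and let $\eps=\eps(q,q')$. Then $\gamma'=\lambda\gamma$ with $\lambda(t)=\rho(t,\mu'_t)/\rho(t,\mu_t)$. By \eqref{mom},
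\begin{equation}\label{lam}
\lambda\le C,\qquad|\lambda-1|\le C\eps,\qquad\omega_\lambda(r)\le C\big(\omega(r)\wedge\eps+\sqrt r\big).
\end{equation}
Lemma~\ref{L4} applies with $S=[0,T]$ and $\eta=\omega_\lambda$, and yields
\begin{equation}\label{onF}
\mathrm dK'-\mathrm dK=(\beta-\beta')\dd t+(\lambda-1)(\mathrm dK+\beta\dd t)\quad\text{on }F.
\end{equation}
Fix $0<\delta\le T$. Call a component of $\{t\in[0,T]:X_t>0\}$ \emph{short} if it begins at a zero of $X$ and has length at most $\delta$. Let $D_\delta$ be the union of the short components, and let $I^\delta$ be the closed $\delta$-neighbourhood of $I$ in $[0,T]$.

\begin{lemma}\label{L5}
Under (A.3), there is a random variable $R\ge0$ with
\[
\E R\le C\Big(\sqrt\delta+\int_0^{3\delta}\big(\omega(r)\wedge\eps\big)\frac{\mathrm dr}r+\eps\,\|1+M_\delta\|_{L^2(\PP)}\Big)
\]
such that, for every interval $I\subset[0,T]$,
\begin{align}
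K'(I\cap\{X>0\})&\le\int_{I^\delta\cap D_\delta}(\beta-\beta')^+\dd t+R,\label{off}\\
(K'-K)^+(I)&\le\int_{I^\delta\cap(D_\delta\cup F)}(\beta-\beta')^+\dd t+2R.\label{all}
\end{align}
\end{lemma}

\begin{proof}
At most $1+M_\delta$ components are not short. On each of them $K$ is constant, so its $K'$-mass is at most $2\sup_{t\le T}|K_t-K'_t|$.

Let $r=2^{-k}\delta$ with $k\ge1$, and let $\tau_j$ be the first zero of $X$ in $I_j$. At most one short component $V$ with length in $(r,2r]$ begins in $I_j$, and it lies in $[\tau_j,\tau_j+3r]$. Lemma~\ref{L3}~ii), with $\ell=\lambda(\tau_j)$, gives
\[
K'(V)\le\int_V(\beta-\beta')^+\dd t+C\eps\int_V|\beta|\dd t+\xi_{k,j}.
\]
Put $\xi_{k,j}=0$ if $\tau_j=\infty$. By \eqref{xi}, \eqref{mom} and Lemma~\ref{L2},
\[
\E\sum_j\xi_{k,j}\le C\big(\omega_\lambda(3r)+\sqrt r\big).
\]
Set
\[
R=2(1+M_\delta)\sup_{t\le T}|K_t-K'_t|+\sum_{k,j}\xi_{k,j}+C\eps\Big(K_T+\int_0^T|\beta|\dd t\Big).
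\]
Summing over $k$ and using \eqref{lam} gives the bound on $\E R$. A short component that meets $I$ lies in $I^\delta$, which proves \eqref{off}. Since $K'$ does not charge $\{X=0\}\setminus F$, \eqref{all} follows from \eqref{off} and \eqref{onF}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
Put $\eps_n=\eps(u^n,q)\to0$. We have
\begin{equation}\label{drift}
|\beta^n_t-\beta_t-\Delta_t(u^n_t)|\le C(|X^n_t-X_t|+\eps_n).
\end{equation}
By Lemma~\ref{Achat} and dominated convergence, $\int_D(\beta^n-\beta)^+\dd t\to\int_Dw\dd t$ in $L^1(\PP)$ for every measurable random set $D\subset[0,T]$. Also
\[
\|K-K^n\|_{\TV}=2(K-K^n)^+([0,T])-(K_T-K^n_T),
\]
and the last term tends to zero in $L^1(\PP)$.

\emph{Step 1: the upper bound.} Apply \eqref{all} with $(X^n,X)$ in the role of $(X,X')$. Since $(K-K^n)^+\le K$,
\[
(K-K^n)^+(I)\le K(I)\wedge\int_{I^\delta}(\beta^n-\beta)^+\dd t+2R_n .
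\]
As $M_\delta\le2T/\delta$ and $\omega$ is Dini, $\limsup_n\E R_n\le C\sqrt\delta$. Let $n\to\infty$ and then $\delta\to0$. For every finite partition of $[0,T]$ into intervals we get
\begin{equation}\label{part}
\limsup_n\E(K-K^n)^+([0,T])\le\E\sum_IK(I)\wedge\int_Iw\dd t .
\end{equation}
Along dyadic partitions the sum decreases to the total mass of $K\wedge(w\dd t)$, which is $\int_0^T\dot K\wedge w\dd t$. This proves \eqref{up}.

\emph{Step 2: the lower bound.} For almost every $t$,
\[
(\dot K_t-\dot K^n_t)^+\ge\dot K_t\wedge(\beta^n_t-\beta_t)^+-C\eps_n|\dot K_t+\beta_t| .
\]
This is clear where $\dot K_t=0$, and also where $X^n_t>0$, since there $\dot K^n_t=0$. Almost every remaining time is a common zero, and there it follows from \eqref{onF}. Integrate, use \eqref{drift}, and apply Lemma~\ref{Achat} to $(t,a)\mapsto\dot K_t\wedge\Delta_t(a)^+$. This gives \eqref{low}.

Since $\int\Delta_t\dd q_t=0$, each of the bounds \eqref{low} and \eqref{up} vanishes exactly when $\Delta_t=0$ $q_t$-a.e., almost everywhere on $\{\dot K_t>0\}$. On this set $X_t=0$ almost everywhere, so this is the stated criterion.

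\emph{Step 3: the singular parts.} The measure $(K^{\rm s}-K^{n,\rm s})^+$ is bounded by both $(K-K^n)^+$ and $K^{\rm s}$. It therefore satisfies \eqref{part} with $K^{\rm s}(I)$ in place of $K(I)$. Since $K^{\rm s}\wedge(w\dd t)=0$, its expected mass tends to zero. In the other direction, \eqref{onF} gives
\[
(K^{n,\rm s}-K^{\rm s})^+([0,T])\le K^n([0,T]\cap\{X>0\})+C\eps_nK_T .
\]
Apply \eqref{off} to the pair $(X,X^n)$. The set $D_\delta$ now does not depend on $n$, so the expectation of the right side has upper limit at most $\E\int_{D_\delta}w\dd t+C\sqrt\delta$. This tends to zero with $\delta$, because $D_\delta\downarrow\emptyset$.
\end{proof}

\subsection{Proof of Theorem \ref{T2} and Corollary \ref{Cor}}

\begin{proof}
By \eqref{mom}, we may assume $0<\eps\le T\wedge\frac13$. Use \eqref{all} with $\delta=\eps$ and $I=[0,T]$. Lemma~\ref{L2} gives $\eps\|1+M_\delta\|_{L^2(\PP)}\le C\sqrt\eps$. Every point of $D_\delta\cup F$ lies at most $\delta$ after a zero of $X$, so $|D_\delta\cup F|\le2\delta M_\delta$. Hence
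\[
\E\int_{D_\delta\cup F}|\beta-\beta'|\dd t\le2\delta\,\|M_\delta\|_{L^2(\PP)}\,\big\|\sup\nolimits_t|\beta_t-\beta'_t|\big\|_{L^2(\PP)}\le C\sqrt\eps .
\]
This bounds $(K'-K)^+$, and exchanging the controls bounds $(K-K')^+$. If $\omega(r)=r^\alpha$, the integral in the theorem is at most $C\eps\log(1/\eps)\le C\sqrt\eps$.

For the corollary, the terms in $f$ and $g$ converge by Lemmas~\ref{Achat} and~\ref{Aunif}. The terms in $c$ differ by at most $\E\|K^n-K\|_{\TV}$, which tends to zero by the theorem.
\end{proof}

\subsection{Proof of Theorem \ref{T3}}

Here we assume (A.4) but not (A.3). Since $|\gamma'|$ is bounded above and below,
\begin{equation}\label{mono}
\theta(I)\le C\sqrt{|I'|/|I|}\;\theta(I')\qquad\text{for }I\subset I'.
\end{equation}
In particular $\theta(t,r)\le C\int_r^{2r}\theta(t,v)\dd v/v\le C\theta(t,2r)$, so the integral defining $\mathcal W$ can be replaced by a dyadic sum.

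\begin{lemma}\label{L6}
Let $0\le s<t\le T$, $\delta>0$ and $0<r\le t-s$, and let $S\subset[s,T]$ be a Borel set. Then
\begin{gather*}
\PP_s(X_t\le\delta)\le\frac{C\delta}{\sqrt{t-s}},\qquad
\PP_s\big(X\text{ has a zero in }[t-r,t]\big)\le C\sqrt{\frac r{t-s}},\\
\E_sK(S)\le C\int_S\frac{\mathrm dv}{\sqrt{v-s}} .
\end{gather*}
\end{lemma}

\begin{proof}
For the first bound we may assume that $\delta$ is small and, by conditioning at a later time, that $t-s$ is small. Put
\[
\Sigma(v)=\delta^2+\int_v^t|\gamma|^2,\qquad z=y/\sqrt{\Sigma(v)},\qquad\chi(z)=(1+z^2)^{-1/2},
\]
and define $U(v,y)=\Sigma^{-1/2}e^{-z^2/2}+\Gamma\chi(z)$ for a constant $\Gamma$. The operator $\partial_v+\frac12|\gamma|^2\partial_{yy}$ annihilates the first term. It maps $\chi(z)$ to
\[
\frac{|\gamma|^2}{2\Sigma}(\chi''+z\chi')=-\frac{|\gamma|^2}{2\Sigma}\,\frac{1-z^2+z^4}{(1+z^2)^{5/2}}\le-\frac{\sigma_0^2}{8\Sigma}\chi .
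\]
In It\^o's formula for $U(v,X_v)$, the reflection term vanishes because $U_y(v,0)=0$. For $\Sigma\le1$, the remaining drift terms are bounded by
\[
C(1+y)|U_y|+Cy(1+y)|U_{yy}|\le C\Sigma^{-1}\big(1+\Gamma\sqrt\Sigma\big)\chi .
\]
Thus $U(v,X_v)$ is a bounded supermartingale if $\Gamma$ is large and $\Sigma(s)$ is small. It follows that
\[
e^{-1/2}\delta^{-1}\PP_s(X_t\le\delta)\le\sigma_0^{-1}(t-s)^{-1/2}+\Gamma,
\]
which is the first bound.

If $\tau$ is the first zero in $[t-r,t]$, Lemma~\ref{L1} gives $\PP_\tau(X_t\le C\sqrt r)\ge\frac12$ and $\E_\tau K([\tau,t])\le C\sqrt r$. This proves the second bound, and then the third for intervals. The third extends to Borel sets by regularity of measures.
\end{proof}

We next show that an angle $\theta$ forces a push of order $\theta$ on one process while the other is away from the boundary.

\begin{lemma}\label{L7}
For $L\ge1$ there is $\kappa>0$ with the following property. Let $\gamma,\gamma':[0,4]\to\R^m$ be deterministic and continuous, with norms in $[1/L,L]$, and suppose $\theta=\theta([1,2])>0$. Let $Z=G+\Lambda$ and $Z'=G'+\Lambda'$ be the Skorokhod reflections of $G=\int_0^\cdot\gamma\dd B$ and $G'=\int_0^\cdot\gamma'\dd B$. With probability at least $\kappa$, there is $v\in[2,4]$ such that
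\[
\min_{[1,v]}Z'\ge\kappa\theta\quad\text{and}\quad\Lambda_v-\Lambda_2\ge\kappa\theta,
\]
or such that the same holds with the two processes exchanged.
\end{lemma}

\begin{proof}
\emph{Step 1.} Choose $R=R(L)$ so that $\osc_{[0,3]}G+\osc_{[0,3]}G'\le R$ with probability at least $\frac12$. Shift $B$ by the time integral of
\[
c_1\frac{\gamma}{|\gamma|^2}\one_{[0,1/2]}+c_2\frac{\gamma'}{|\gamma'|^2}\one_{[1/2,1]}-c_3\frac{\gamma}{|\gamma|^2}\one_{[2,3]},\qquad c_1,c_2,c_3>0 .
\]
On that event the shifted processes satisfy, for $t\in[1,2]$,
\[
Z'_t\ge G'_t-G'_{1/2}\ge\tfrac12c_2-R,\qquad Z_t\ge G_t\ge\tfrac12(c_1-L^2c_2)-R.
\]
They also satisfy $Z_2\le R+\frac12(c_1+L^2c_2)$ and $G_3-G_2\le R-c_3$. Choose $c_2$, $c_1$, $c_3$ large, in this order. By Lemma~\ref{ACM}, the event
\[
\mathcal E_0=\big\{Z\wedge Z'>2L\text{ on }[1,2],\ \ \varsigma\le3\big\},\qquad\varsigma=\inf\{t\ge2:Z_tZ'_t=0\},
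\]
has probability at least $2p$ for the unshifted processes, where $p=p(L)>0$. By symmetry, assume $\PP(\mathcal E_0\cap\{Z_\varsigma=0\})\ge p$.

\emph{Step 2.} Let $d=\theta/(10L^2)$ and $v=\varsigma+d^2$. Given $\mathcal F_\varsigma$, the increment $G_v-G_\varsigma$ is centred Gaussian with standard deviation at least $d/L$. It is below $-d/L$ with probability at least $0.15$. By Doob's inequality, $\sup_{[\varsigma,v]}|G'-G'_\varsigma|$ exceeds $\theta/(2L)$ with probability at most $0.04$. Hence
\[
\mathcal E_1=\mathcal E_0\cap\Big\{Z_\varsigma=0,\ \ G_v-G_\varsigma\le-\frac dL,\ \ \sup_{[\varsigma,v]}|G'-G'_\varsigma|\le\frac\theta{2L}\Big\}
\]
has probability at least $p/10$.

\emph{Step 3.} Let $\ell$ attain the minimum defining $\theta$, and let $\eta$ be the unit vector of $L^2([1,2];\R^m)$ in the direction $\gamma'-\ell\gamma$. Minimality gives
\[
\langle\eta,\gamma\rangle\le0,\qquad\langle\eta,\gamma'\rangle=\theta\|\gamma'\|_{[1,2]}\ge\theta/L.
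\]
Shift a path in $\mathcal E_1$ by the integral of $\eta$, and mark the new processes by a tilde. The shift moves $G$ and $G'$ by at most $L$. So $\tilde Z,\tilde Z'>L$ on $[1,2]$, $\tilde Z_2\le Z_2$, and $\tilde Z'_2\ge Z'_2+\theta/L$. The increments of $G$ and $G'$ after time $2$ are unchanged, and $\Lambda,\Lambda'$ are constant on $[2,\varsigma]$. Therefore, for $2\le t\le v$,
\[
\tilde Z'_t\ge\frac\theta L+Z'_2+G'_t-G'_2\ge\frac\theta{2L},\qquad
\tilde\Lambda_v-\tilde\Lambda_2\ge-(Z_2+G_v-G_2)=G_\varsigma-G_v\ge\frac dL .
\]
A second application of Lemma~\ref{ACM} finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}]
The measure $K\wedge K'$ is carried by $F$. Steps 1 and 2 show that it is carried by $\mathcal W\cap\mathcal O$. Steps 3 and 4 prove the converse.

\emph{Step 1: summation over scales.} Let $r=r_n=2^{-n}T$. Let $Q_r$ be the set of times at which the time elapsed since the last zero of $X$ lies in $[4r,16r]$, and define $Q'_r$ likewise. Put
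\[
\nu_r=\one_{Q'_r}\mathrm dK+\one_{Q_r}\mathrm dK',\qquad\text{so that}\qquad\sum_n\nu_{r_n}\le3(K+K').
\]
Let $\tau=\tau_j$ be the first point of $F\cap I_j$, and put $\theta_j=\theta([\tau+4r,\tau+8r])$. Given $\mathcal F_\tau$, apply Lemma~\ref{L7} from time $\tau$, with time unit $4r$ and space unit $2\sqrt r$.

On $[\tau,\tau+16r]$, let $\zeta=\osc(Y-G)+\osc(Y'-G')$. By \eqref{sko}, the true states and the increments of their reflection terms differ from the Gaussian ones by at most $2\zeta$. By Lemma~\ref{L1}, $\E_\tau\zeta\le Cr$.

Suppose that the first alternative of Lemma~\ref{L7} occurs and that $\zeta\le\kappa\theta_j\sqrt r/2$. Then $X'>0$ on $[\tau+4r,\tau+4rv]$, while
\[
K([\tau+8r,\tau+4rv])\ge\kappa\theta_j\sqrt r.
\]
This last interval lies in $Q'_r$, because $X'_\tau=0$. The other alternative is symmetric. Markov's inequality for $\zeta$ now gives
\[
\E_\tau\nu_r([\tau,\tau+16r])\ge\kappa^2\theta_j\sqrt r-Cr,
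\]
which also holds if $\theta_j=0$.

For $t\in F\cap I_j$, \eqref{mono} gives $\theta([t+4r,t+7r])\le C\theta_j$. Also $\E_\tau K(F\cap I_j)\le C\sqrt r$. Sum over $j$, using bounded overlap and $\E M_r\le Cr^{-1/2}$:
\[
\E\int_F\theta([t+4r,t+7r])\dd K_t\le C\,\E\nu_r([0,17T])+C\sqrt r .
\]
The right side is summable in $n$. Hence, almost surely,
\[
\Theta(t):=\sum_n\theta([t+4r_n,t+7r_n])<\infty\qquad\text{for $K$-almost every }t\in F.
\]

\emph{Step 2: passage to centred intervals.} Fix an integer $p$, and put
\[
S=\{t\in[0,T]:\Theta(t)\le p\},\qquad S_n=\big\{v:|S\cap[v-6r_n,v-5r_n]|\ge r_n/2\big\}.
\]
If $t\in[v-6r_n,v-5r_n]$, then $[t+4r_n,t+7r_n]\supset[v-r_n,v+r_n]$. By \eqref{mono} and Fubini's theorem,
\[
\sum_n\int_{S_n}\theta(v,r_n)\dd v\le C\int_S\Theta(t)\dd t<\infty .
\]
A density point of $S$ belongs to $S_n$ for all large $n$. So $\{\Theta<\infty\}\setminus\mathcal W$ is a deterministic Lebesgue null set, and by Lemma~\ref{L6} it is almost surely not charged by $K$. Thus $K(F\setminus\mathcal W)=0$ almost surely.

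The complement of $\mathcal O$ is the union of the closed sets $O_p=\{t:X_t+X'_t\ge1/p\text{ a.s.}\}$. By path continuity and separability, almost surely $X+X'\ge1/p$ on all of $O_p$. Hence $F\subset\mathcal O$ almost surely.

\emph{Step 3: localization.} Let $S\subset\mathcal W\cap\mathcal O$ be a Borel set with $|S|>0$. By Egorov's theorem, there is a compact $S_0\subset S$ of positive measure such that
\begin{equation}\label{ego}
\sup_{t\in S_0}\int_0^h\theta(t,v)\frac{\mathrm dv}v\longrightarrow0\qquad\text{as }h\to0.
\end{equation}
By the density theorem, there are a compact $S_1\subset S_0$ of positive measure and $r_*>0$ such that $|S_0\cap[t,t+r]|\ge r/2$ for all $t\in S_1$ and $r\le r_*$.

Fix a density point $s\in S_1$ of $S_1$. For small $h$, put $I=(s,s+h)$. Since $s\in\mathcal O$, we can condition on the event $\{X_s+X'_s\le h\}$. Denote this conditioning by $\tilde\PP$ and $\tilde\E$. Lemmas~\ref{L1} and~\ref{L6} give
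\begin{equation}\label{mass}
\tilde\E K'(I)\ge\kappa\sqrt h-Ch,\qquad\tilde\E K'(I\setminus S_1)\le C|I\setminus S_1|^{1/2}=o(\sqrt h).
\end{equation}
In Step 4 we prove that
\begin{equation}\label{loss}
\tilde\E K'(I\cap S_1\cap\{X>0\})=o(\sqrt h).
\end{equation}
Together, \eqref{mass} and \eqref{loss} show that $K'(F\cap S_1)>0$ with positive probability.

For $t\in\mathcal W$, continuity of $\gamma$ and $\gamma'$ forces $\gamma'(t)=\lambda(t)\gamma(t)$, where $\lambda=|\gamma'|/|\gamma|>0$. Otherwise $\theta(t,r)$ would have a positive limit as $r\to0$. By uniform continuity and (A.4), Lemma~\ref{L4} applies on $S_1$. Moreover $|F|=0$ almost surely, by Lemma~\ref{L6}. Thus $\mathrm dK'=\lambda\dd K$ on $F\cap S_1$, and $\E(K\wedge K')(S)>0$.

\emph{Step 4: proof of \eqref{loss}.} Let $r=2^{-k}h$ with $k\ge1$, and let $0\le j<h/r$. Put $\tau_0=s$. For $j\ge1$, let $\tau_j$ be the first zero of $X$ in $[s+jr,s+(j+1)r]$. By Lemma~\ref{L6},
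\[
\tilde\PP(\tau_j<\infty)\le C(j+1)^{-1/2}.
\]
At most one component of $I\cap\{X>0\}$ with length in $(r,2r]$ begins in the $j$th grid interval. It lies in
\[
[\tau_j,\tau_j+3r]\subset I_j^*:=[s+jr,s+(j+4)r].
\]
Apply Lemma~\ref{L3}~ii), with $\ell\le C$ the minimizer in $\theta(I^*_j)$. The term $\ell X_{t_0}$ can be nonzero only for the component beginning at $s$, and it is then at most $Ch$. Bound the drift integral by the integral over $[\tau_j,\tau_j+3r]$. Given $\mathcal F_{\tau_j}$, this integral and $\xi$ together have mean at most
\[
C\theta(I_j^*)\sqrt r+Cr(1+X'_{\tau_j})+Ch\sqrt r\,\one_{\{j=0\}} .
\]
By Cauchy--Schwarz and Lemma~\ref{L1}, $\tilde\E[\one_{\{\tau_j<\infty\}}(1+X'_{\tau_j})]\le C(j+1)^{-1/4}$. The last two terms therefore contribute at most $C\sum_k(r^{1/4}h^{3/4}+h\sqrt r)\le Ch$.

For the first term, only the indices with $I^*_j\cap S_1\ne\emptyset$ matter. For these, $I_j^{**}=[s+jr,s+(j+5)r]$ satisfies $|S_0\cap I_j^{**}|\ge r/2$. For $t\in I_j^{**}$ we have $\theta(I^*_j)\le C\theta(t,5r)$ and $t-s\le5(j+1)r$. Hence
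\[
\theta(I^*_j)\sqrt{\frac r{j+1}}\le C\int_{S_0\cap I_j^{**}}\frac{\theta(t,5r)}{\sqrt{t-s}}\dd t .
\]
The sum over these $j$ and over $k$ is at most
\[
C\int_{S_0\cap[s,s+3h]}\frac1{\sqrt{t-s}}\int_0^{5h}\theta(t,v)\frac{\mathrm dv}v\dd t,
\]
which is $o(\sqrt h)$ by \eqref{ego}.
\end{proof}

\subsection{Proof of Theorem \ref{T4}}

\begin{proof}
\emph{i)} Since $|\int_0^tu^n_s\dd s|\le1/n$, \eqref{sko} gives $\eps(u^n,q)\le C/n$.

Now let $u$ be as in the statement, $h=1/n$ and $I=[jh,(j+1)h]$. Let $I^-$ be the first half of $I$. Of the two systems $(X,K)$ and $(X^u,K^u)$, let $(\underline X,\underline K)$ be the one with the smaller drift $d\in\{-1,0\}$ on $I$. This choice is $\mathcal F_{jh}$-measurable, and the other drift is $d+1$. Let $\tau$ be the first zero of $\underline X$ in $I^-$, and put $p=\PP(\tau<\infty)$ and $W_v=B_\tau-B_{\tau+v}$.

On $[\tau,\tau+h/2]$, the term $\underline K$ increases by $\max_{v\le h/2}(W_v-dv)$. The other reflection term increases by at most $\max_{v\le h/2}(W_v-(d+1)v)$. The difference of these maxima is at least the time at which the second is attained. By scaling and Girsanov's theorem, this time has mean at least $\kappa h$. Thus
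\[
\E|K-K^u|(I)\ge\kappa hp,\qquad\text{while}\qquad\E\underline K(I^-)\le C\sqrt h\,p .
\]
It follows that
\[
\E K(I^-)\le\E\underline K(I^-)+\E|K-K^u|(I)\le Ch^{-1/2}\,\E|K-K^u|(I).
\]
Sum over $j$. Since $\E K_t=\sqrt{2t/\pi}$ is concave, the left sides add up to at least $\frac12\E K_1$.

\emph{ii)} The function $\psi$ is Lipschitz in $t$ and in $W_2(\mu,\delta_0)$, so (A.1), (A.2) and (A.4) hold. Reflected Brownian motion has second moment $t$. By uniqueness it is the state of $q$, and $\psi(t,\mu_t)=0$.

Put $\psi_n(t)=\psi(t,\mu^n_t)$. Since $u^n$ is deterministic, It\^o's formula gives, for almost every $t$,
\begin{equation}\label{sec}
\frac{\mathrm d}{\mathrm dt}\big(\E(X^n_t)^2-t\big)=|\gamma^n(t)|^2-1+2u^n_t\,\E X^n_t .
\end{equation}
In particular $\psi_n$ is Lipschitz. Almost everywhere on $\{\psi_n=0\}$, the left side vanishes and $|\gamma^n|=1$, so $\E X^n_t=0$. For $t>0$ this contradicts $\E(X^n_t)^2=t$. Hence $\psi_n>0$ almost everywhere. At such times $\gamma=(1,0)$ and $\gamma^n=(1,\psi_n)$ are not proportional. So $|\mathcal W|=0$, and Theorem~\ref{T3} applies.

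\emph{iii)} Put $r_0=1$ and choose $r_k$ with $\omega(r_k)=10^{-k}$. Divergence of the integral gives
\[
\sum_k10^{-k}\log(r_{k-1}/r_k)=\infty.
\]
The sum still diverges when restricted to $\mathcal K=\{k\ge1:r_{k-1}\ge10^4r_k\}$. Define
\[
\phi(t)=\sum_{k\in\mathcal K}10^{-k}\big(1+\cos(t/r_k)\big),\qquad\sigma(t,\mu)=1+\phi(t)\psi(t,\mu).
\]
By concavity, the slopes $s_k=10^{-k}/r_k$ are nondecreasing. For $k\in\mathcal K$ we have $s_k\ge10^3s_{k-1}$. Hence $\sum_{j\in\mathcal K,\,j<k}s_j\le2s_{k-1}$ for all $k\ge1$. For $r_k\le r\le r_{k-1}$ this gives
\[
\omega_\phi(r)\le2rs_{k-1}+3\cdot10^{-k}\le5\omega(r).
\]
As $\omega(r)\ge r$, the coefficient $\sigma$ has the stated regularity.

Let $\mathrm{sd}_{t,r}$ denote standard deviation under the uniform law on $[t-r,t+r]$. Take $k\in\mathcal K$ and $10r_k\le r\le r_{k-1}/100$. On an interval of length at least $20$, the cosine has mean square at least $19/40$ and mean at most $1/10$ in absolute value. So the $k$th term of $\phi$ has standard deviation at least $0.6\cdot10^{-k}$. The earlier terms contribute at most $2rs_{k-1}\le0.2\cdot10^{-k}$, and the later terms at most $10^{-k}/9$. Thus $\mathrm{sd}_{t,r}(\phi)\ge10^{-k}/4$. These ranges of $r$ are disjoint and have logarithmic length at least $\frac14\log(r_{k-1}/r_k)$. Therefore
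\[
\int_{0+}\mathrm{sd}_{t,r}(\phi)\frac{\mathrm dr}r=\infty\qquad\text{for every }t\in(0,1).
\]
As in ii), $\gamma=1$, and \eqref{sec} shows that $\psi_n$ is Lipschitz and positive almost everywhere. Since $\gamma^n=1+\phi\psi_n$,
\[
\theta(t,r)\ge\kappa\,\mathrm{sd}_{t,r}(\phi\psi_n)\ge\kappa\,\psi_n(t)\,\mathrm{sd}_{t,r}(\phi)-Cr .
\]
Hence $|\mathcal W|=0$, and Theorem~\ref{T3} gives $K^n\perp K$.
\end{proof}

\section*{Appendix}

\begin{alemma}[Chattering lemma \cite{Mel}; stable convergence \cite{JM}]\label{Achat}
Every relaxed control has a chattering sequence. Moreover, if probability kernels satisfy $q^n_t(\mathrm da)\dd t\to q_t(\mathrm da)\dd t$ weakly on $[0,T]\times A$, then the integrals converge for every bounded function that is measurable in $t$ and continuous in $a$.
\end{alemma}

The next fact is stated in \cite{LM}. We include a proof.

\begin{alemma}\label{Aunif}
Under (A.1) and (A.2), every chattering sequence satisfies $\eps(u^n,q)\to0$.
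\end{alemma}

\begin{proof}
By Lemma~\ref{Achat}, almost surely $R^n_t=\int_0^t\Delta_s(u^n_s)\dd s\to0$ for all $t$. These functions have the common Lipschitz constant $C(1+\sup_tX_t)$, so $\E\sup_t|R^n_t|^2\to0$. The Skorokhod map is Lipschitz in the uniform norm. Together with (A.2), Doob's inequality and Gronwall's lemma, this gives $\eps(u^n,q)^2\le C\,\E\sup_t|R^n_t|^2$.
\end{proof}

\begin{alemma}\label{ACM}
Let $\eta$ be deterministic and square integrable, and let $\mathcal E,\mathcal E'$ be Borel sets of paths. If $B\in\mathcal E$ almost surely implies $B+\int_0^\cdot\eta\dd t\in\mathcal E'$, then
\[
\PP(B\in\mathcal E')\ge e^{-\|\eta\|_{L^2}^2}\,\PP(B\in\mathcal E)^2.
\]
\end{alemma}

\begin{proof}
By the Cameron--Martin formula, $\PP(B\in\mathcal E)\le\E[\one_{\mathcal E'}(B)D]$, where the density $D$ satisfies $\E D^2=e^{\|\eta\|_{L^2}^2}$. Apply Cauchy--Schwarz.
\end{proof}

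\end{document}
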